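\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ps}{\mathbb{P}_{\theta^*}}
\newcommand{\Es}{\mathbb{E}_{\theta^*}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}_{\theta}}

\begin{document}
\title{A Short Proof That Belief Samples Suffice for Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of agents who try to identify an unknown state of the world from private signals and from the actions of their neighbors. Each action is one sample from an agent's belief. Each belief is a normalized geometric mean of a private Bayesian posterior and the empirical distributions of the neighbors' actions. JafariNodeh, Ajorlou, and Jadbabaie showed that all agents learn the state with probability one if the network is strongly connected and each wrong state can be told from the true one by some agent. We give a short, self-contained proof under the same hypotheses. The main observation is that the largest odds ever held against the true state are at most a constant times a power of themselves with exponent below one, and hence stay bounded. Learning then passes from neighbor to neighbor by Ces\`aro averaging. The only result we quote is that a nonnegative supermartingale is almost surely bounded. The same observation also gives the exact polynomial order at which an agent discards a state that her own signals cannot rule out.
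\end{abstract}

\section{Introduction and related work}

A group may hold enough information to settle a question that none of its members can settle alone. Models of non-Bayesian social learning ask which simple rules of communication recover this information, and how much the agents have to tell each other.

In the model of DeGroot \cite{degroot}, agents repeatedly average the opinions around them, and the work in \cite{golub} relates the accuracy of the resulting consensus to the network. The authors of \cite{jmst} combine averaging with Bayesian updates on a stream of private signals, and obtain almost sure learning on strongly connected networks. A general theory of such rules is developed in \cite{molavi}. In both \cite{jmst} and \cite{molavi}, agents exchange entire probability distributions. The authors of \cite{salhab} replace each transmitted belief in the rule of \cite{jmst} by one sample from it, and find that learning can fail.

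The closest work to ours is that of JafariNodeh, Ajorlou, and Jadbabaie \cite{source}. They proposed a rule that pools the empirical distributions of past samples geometrically, and showed that it achieves almost sure learning. The model and Theorem~\ref{thm:main} below are theirs. Their proof, the only one we know of, passes through seven lemmas. It uses Chernoff and Hoeffding bounds and two recursions on the growth exponents of the action counts.

In this paper, we prove their theorem without tail estimates and without either recursion. Two short supermartingale computations reduce it to a deterministic statement about one sample path. That statement follows from an inequality of the form $M_t\le cM_t^{1-a}$ for a running maximum $M_t$.

Several ingredients are borrowed. From \cite{source} we take the odds form of the update, the idea of working outward from expert agents, and the use of self-confidence as a source of contraction. Lemma~\ref{lem:private} is a standard likelihood ratio estimate. Lemma~\ref{lem:counts} is a weak form of L\'evy's conditional Borel--Cantelli lemma, which we prove with exponential supermartingales in the manner of Freedman \cite{freedman}. The plan of first keeping the belief on the true state away from zero, and then spreading the rejection of a wrong state along paths, was used in \cite{mitra} for a rule that shares full beliefs. Self-bounding inequalities with exponent below one also appear for weakly reinforced P\'olya urns \cite{couzinie,qin}. There they are applied to equilibria and limiting frequencies, and a separate argument shows that the frequencies are positive. We apply such an inequality to a maximum over a finite horizon, which is automatically finite, so no preliminary estimate of that kind is needed.

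\section{Mathematical model}

We follow \cite{source}. The agents are $[n]=\{1,\dots,n\}$, the set of states $\Theta$ has $m<\infty$ elements, and the true state is $\theta^*$. We write $\Ps$ and $\Es$ for probability and expectation given $\theta^*$. At each time $t\ge1$, agent $i$ receives a signal $\omega_{it}$ from a finite set $S_i$. In state $\theta$ the signal has law $l_i(\cdot|\theta)$, all of whose entries are positive. Signals are independent over time, but may be correlated across agents.

The network is described by a nonnegative matrix $A=(a_{ij})$ whose rows sum to one. Self-confidences are positive:
\[
a:=\min_{i\in[n]}a_{ii}>0 .
\]
Agent $i$ observes her neighbors $\N_i=\{j\ne i:a_{ij}>0\}$, so that $\sum_{j\in\N_i}a_{ij}=1-a_{ii}$. The network is strongly connected if every agent can be reached from every other by repeatedly passing to a neighbor.

Let $c_{jt}\in\Theta$ be the $t$-th action of agent $j$. For $t\ge0$, her counts and her empirical distribution are
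\begin{equation}\label{eq:emp}
n_{jt}(\theta)=1+\sum_{\tau=1}^{t}\mathbf 1\{c_{j\tau}=\theta\},
\quad
\hat\mu_{jt}(\theta)=\frac{n_{jt}(\theta)}{t+m}.
\end{equation}
The private belief of agent $i$ is her posterior under a uniform prior,
\begin{equation}\label{eq:bayes}
\mu^P_{it}(\theta)\propto\prod_{\tau=1}^{t}l_i(\omega_{i\tau}|\theta),
\end{equation}
and her belief is the probability distribution on $\Theta$ given by
\begin{equation}\label{eq:update}
\mu_{it}(\theta)\propto\mu^P_{it}(\theta)^{a_{ii}}
\prod_{j\in\N_i}\hat\mu_{jt}(\theta)^{a_{ij}} .
\end{equation}
She draws her next action from $\mu_{it}$. Thus, if $\F_t$ is generated by all signals and actions up to time $t$, then
\begin{equation}\label{eq:law}
\begin{aligned}
\Ps(\omega_{i,t+1}=\omega\mid\F_t)&=l_i(\omega|\theta^*),\\
\Ps(c_{i,t+1}=\theta\mid\F_t)&=\mu_{it}(\theta).
\end{aligned}
\end{equation}
We use nothing else about the joint law.\footnote{In \cite{source} the sample from $\mu_{it}$ is written $c_{it}$. Since $\mu_{it}$ depends on the actions $c_{jt}$ of the neighbors, one index must be shifted for the recursion to be well defined. One may instead keep $c_{it}\sim\mu_{it}$ and use $\hat\mu_{j,t-1}$ in \eqref{eq:update}. After relabeling the beliefs, this only replaces $\mu^P_{it}$ by $\mu^P_{i,t+1}$ in \eqref{eq:update}. The bound of Lemma~\ref{lem:private} survives this shift, and the remaining proofs are unchanged.}

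\section{Model discussion and preliminaries}

We use the notions of learning and of expert agents from \cite{source}.

\begin{definition}
Agent $i$ \emph{learns} the true state on a sample path if $\mu_{it}(\theta^*)\to1$ on that path. She is a \emph{$\theta$-expert} if $l_i(\cdot|\theta)\ne l_i(\cdot|\theta^*)$. The set of $\theta$-experts is denoted by $\J$.
\end{definition}

The distributions in \eqref{eq:emp}--\eqref{eq:update} have positive entries, so we can define the odds
\[
r_{it}(\theta)=\frac{\mu_{it}(\theta)}{\mu_{it}(\theta^*)},
\]
as well as the private and the empirical odds
\[
r^P_{it}(\theta)=\frac{\mu^P_{it}(\theta)}{\mu^P_{it}(\theta^*)},
\qquad
\hat r_{it}(\theta)=\frac{n_{it}(\theta)}{n_{it}(\theta^*)}.
\]
The normalizing constants cancel, and \eqref{eq:update} becomes
\begin{equation}\label{eq:odds}
r_{it}(\theta)=r^P_{it}(\theta)^{a_{ii}}
\prod_{j\in\N_i}\hat r_{jt}(\theta)^{a_{ij}} .
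\end{equation}

The difficulty is that a vanishing factor in \eqref{eq:odds} might be offset by a growing one, since a priori $\hat r_{jt}(\theta)$ can be as large as $t+1$. The proof in \cite{source} compares the polynomial rates of these factors, which is why it must track exponents. We show that no factor is unbounded. One factor tending to zero is then enough, however slowly it does so.

The only result we quote is a consequence of Doob's convergence theorem \cite[Ch.~11]{williams}.

\begin{fact}\label{fact}
If $(W_t)_{t\ge0}$ is a nonnegative supermartingale, then $\sup_t W_t<\infty$ almost surely.
\end{fact}

\section{Main Results}

Almost sure statements refer to $\Ps$. The constants $B,C,D,K,M$ below are finite. They may depend on the sample path, but never on time.

\subsection{Exponential decay of the private odds of experts}

Let
\[
h_i(\theta)=\sum_{\omega\in S_i}\sqrt{l_i(\omega|\theta)\,l_i(\omega|\theta^*)} .
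\]
By the Cauchy--Schwarz inequality, $0<h_i(\theta)\le1$, and $h_i(\theta)<1$ exactly when $i\in\J$.

\begin{lemma}\label{lem:private}
Almost surely, there is $K\ge1$ such that $r^P_{it}(\theta)\le K\,h_i(\theta)^{2t}$ for all $i$, $\theta$, and $t$.
\end{lemma}

\begin{proof}
From time $t$ to time $t+1$, the private odds are multiplied by $l_i(\omega_{i,t+1}|\theta)/l_i(\omega_{i,t+1}|\theta^*)$. By \eqref{eq:law}, the square root of this factor has conditional mean $h_i(\theta)$. Hence $h_i(\theta)^{-t}\,r^P_{it}(\theta)^{1/2}$ is a nonnegative martingale. Apply Fact~\ref{fact} to each of the finitely many pairs $(i,\theta)$.
\end{proof}

\subsection{The frequency of declaring a state}

We compare each count with the accumulated belief
\[
s_{it}(\theta)=1+\sum_{\tau=0}^{t-1}\mu_{i\tau}(\theta).
\]

\begin{lemma}\label{lem:counts}
Almost surely, there is $C\ge1$ such that for all $i$, $\theta$, and $t$,
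\[
C^{-1}s_{it}(\theta)\le n_{it}(\theta)\le C\,s_{it}(\theta).
\]
\end{lemma}

\begin{proof}
It suffices to treat one pair $(i,\theta)$, which we drop from the notation. For $z\in\{1,-\frac12\}$, let $W_t=(1+z)^{n_t}e^{-zs_t}$. By \eqref{eq:law} and the inequality $1+x\le e^x$,
\[
\Es[W_{t+1}\mid\F_t]=W_t\,(1+z\mu_t)\,e^{-z\mu_t}\le W_t .
\]
By Fact~\ref{fact}, almost surely there is $B\ge0$ such that $\log W_t\le B$ for all $t$ and both values of $z$. That is,
\[
n_t\log2\le s_t+B,\qquad s_t/2\le n_t\log2+B .
\]
Since $n_t,s_t\ge1$ and $\frac12\le\log2\le1$, we may take $C=2(1+B)$.
\end{proof}

From now on we fix a sample path on which both lemmas hold. The rest of the paper is deterministic.

\subsection{A uniform bound on the odds}

\begin{lemma}\label{lem:bounded}
Let $M=(KC^2)^{1/a}$. For all $i$, $\theta$, and $t$,
\[
\hat r_{it}(\theta)\le C^2M
\qquad\text{and}\qquad
\mu_{it}(\theta^*)\ge\frac1{mM}.
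\]
\end{lemma}

\begin{proof}
Consider the running maximum
\[
M_t=\max\{r_{i\tau}(\theta): i\in[n],\ \theta\in\Theta,\ 0\le\tau\le t\}.
\]
It is finite, and $M_t\ge1$ because $r_{i\tau}(\theta^*)=1$. For all $j$, $\theta$, and $\tau\le t$ we have $\mu_{j\tau}(\theta)\le M_t\,\mu_{j\tau}(\theta^*)$. Summing over time gives $s_{j\tau}(\theta)\le M_t\,s_{j\tau}(\theta^*)$, so by Lemma~\ref{lem:counts},
\begin{equation}\label{eq:hat}
\hat r_{j\tau}(\theta)\le C^2M_t\qquad(\tau\le t).
\end{equation}
Substituting this and Lemma~\ref{lem:private} into \eqref{eq:odds}, we get
\[
r_{i\tau}(\theta)\le K^{a_{ii}}(C^2M_t)^{1-a_{ii}}\le KC^2M_t^{1-a}
\]
for all $i$, $\theta$, and $\tau\le t$. Therefore $M_t\le KC^2M_t^{1-a}$, which means $M_t\le M$. The first claim now follows from \eqref{eq:hat}, and the second from $1/\mu_{it}(\theta^*)=\sum_{\theta}r_{it}(\theta)\le mM$.
\end{proof}

\subsection{Learning the true state}

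\begin{theorem}[{\cite{source}}]\label{thm:main}
Let beliefs and actions follow \eqref{eq:emp}--\eqref{eq:law} on a strongly connected network, and suppose that $\J\ne\emptyset$ for every $\theta\ne\theta^*$. Then, for every $i\in[n]$,
\[
\Ps\Big(\lim_{t\to\infty}\mu_{it}(\theta^*)=1\Big)=1 .
\]
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta^*$, and say that agent $i$ \emph{rejects} $\theta$ if $r_{it}(\theta)\to0$. By Lemmas~\ref{lem:private} and~\ref{lem:bounded}, all factors in \eqref{eq:odds} are bounded. So an agent rejects $\theta$ as soon as one of her factors tends to zero. In particular, every $\theta$-expert rejects $\theta$, by Lemma~\ref{lem:private} and $a_{ii}>0$.

Suppose that agent $j$ rejects $\theta$. Then $\mu_{jt}(\theta)\le r_{jt}(\theta)\to0$, and taking Ces\`aro averages gives $s_{jt}(\theta)/t\to0$. By Lemmas~\ref{lem:counts} and~\ref{lem:bounded},
\[
\hat r_{jt}(\theta)\le C^2\,\frac{s_{jt}(\theta)}{s_{jt}(\theta^*)}
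\le C^2mM\,\frac{s_{jt}(\theta)}{t}\longrightarrow0 .
\]
Hence every agent $i$ with $j\in\N_i$ also rejects $\theta$.

Each agent is joined to a $\theta$-expert by a chain of neighbors, so all agents reject $\theta$. Since this holds for every $\theta\ne\theta^*$,
\[
\mu_{it}(\theta^*)=\Big(1+\sum_{\theta\ne\theta^*}r_{it}(\theta)\Big)^{-1}\longrightarrow1 .\qedhere
\]
\end{proof}

\subsection{The rate of learning}

This subsection is not needed for Theorem~\ref{thm:main}. The argument in \cite{source} produces polynomial upper bounds on the wrong beliefs along the way. We show that the running maximum gives their exact almost sure order.

Fix $\theta\ne\theta^*$ and consider the linear system
\begin{equation}\label{eq:lambda}
\lambda_i=\begin{cases}
1, & i\in\J,\\
\sum_{j\in\N_i}a_{ij}\lambda_j, & i\notin\J .
\end{cases}
\end{equation}
Its right side maps $[0,1]^n$ into itself and is a contraction in the maximum norm, with factor at most $1-a$. So the system has a unique solution, which lies in $[0,1]^n$ and satisfies $\lambda_i\le1-a_{ii}<1$ for $i\notin\J$. Under the hypotheses of Theorem~\ref{thm:main} every $\lambda_i$ is positive, because positivity passes from an agent to those who observe her.

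We write $f_t\asymp g_t$ if $f_t/g_t$ stays between two positive constants, which may depend on the sample path.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, almost surely $\mu_{it}(\theta)$ decays exponentially for every $i\in\J$, and
\[
\mu_{it}(\theta)\asymp(t+1)^{-\lambda_i}\qquad\text{for every } i\notin\J .
\]
\end{proposition}

\begin{proof}
We omit the argument $\theta$ from the odds. Lemma~\ref{lem:bounded} gives $\mu_{jt}(\theta)\asymp r_{jt}$ and $s_{jt}(\theta^*)\asymp t+1$. By Lemma~\ref{lem:counts},
\begin{equation}\label{eq:avg}
\hat r_{jt}\asymp\frac1{t+1}\Big(1+\sum_{\tau=0}^{t-1}r_{j\tau}\Big).
\end{equation}
For $j\in\J$, equation \eqref{eq:odds} and Lemmas~\ref{lem:private} and~\ref{lem:bounded} show that $r_{jt}$ decays exponentially. This proves the first claim, and \eqref{eq:avg} gives $\hat r_{jt}\asymp(t+1)^{-1}=(t+1)^{-\lambda_j}$ for these agents.

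For $j\notin\J$, put $u_{jt}=(t+1)^{\lambda_j}r_{jt}$. Let $U_t\ge1$ be the largest of the numbers $u_{j\tau}$ and $1/u_{j\tau}$ with $j\notin\J$ and $\tau\le t$. For such $j$ we have $\lambda_j<1$, and so
\[
1+\sum_{\tau=0}^{t-1}(\tau+1)^{-\lambda_j}\asymp(t+1)^{1-\lambda_j}.
\]
Combining this with \eqref{eq:avg} and the estimate for experts, we find $D\ge1$ such that
\[
(DU_t)^{-1}\le(\tau+1)^{\lambda_j}\,\hat r_{j\tau}\le DU_t
\]
for all $j\in[n]$ and all $\tau\le t$. If $i\notin\J$, then $r^P_{i\tau}=1$, so \eqref{eq:odds} and \eqref{eq:lambda} give
\[
u_{i\tau}=\prod_{j\in\N_i}\big((\tau+1)^{\lambda_j}\,\hat r_{j\tau}\big)^{a_{ij}} .
\]
Hence $U_t\le(DU_t)^{1-a}$, and so $U_t\le D^{1/a}$ for all $t$. This proves the second claim.
\end{proof}

\end{document}
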